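# Provably Arduous Consensus: On the Exact Time Exponents of Proper Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fixed dimension, $O(\epsilon^{-2})$ examples suffice to find a halfspace, ball or polynomial threshold function whose error is within $\epsilon$ of the best. Known algorithms usually need far more time than that. We show that this gap is inherent and determine its size. Under the Strong Exponential Time Hypothesis, proper agnostic learning of each of these classes takes time $\epsilon^{-D\pm o(1)}$, where $D\ge2$ is its number of degrees of freedom. The exponent is $3$ for disks, $5$ for ellipses, $d$ for halfspaces in $\mathbb R^d$, and $\binom{d+p}{p}-1$ for thresholds of degree $p$. For triangles and convex $k$-gons, we prove under the Clique hypothesis that the exponent is at least the matrix multiplication exponent $\omega$. These results address a question of Eden, Glinskih and Raskhodnikova. The hard instances are built from a constant number of one-dimensional consensus problems, linked by the Chinese remainder theorem.

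## 1 Introduction

Choosing the best classifier from a simple geometric family is a basic task in learning from noisy data. Its statistical cost is known: for a fixed family of finite VC dimension, excess error $\epsilon$ requires $\Theta(\epsilon^{-2})$ examples. Its computational cost is less clear. Halfplanes can be learned in time $\tilde O(\epsilon^{-2})$, but the same method takes $\tilde O(\epsilon^{-d})$ in $d$ dimensions [Matheny and Phillips, 2021]. Eden et al. [2025] ask whether such a gap between samples and time is inherent for polygons and other natural classes. They pose a fine-grained hardness proof as an open problem.

On a line there is no gap. Blair et al. [2026] find an interval of maximum consensus by sweeping over the endpoints of voters' approval intervals and then maximizing a running sum of signed scores. Our construction resembles this idea in reverse. Place a positive example at the left end of each approval interval and a negative example at its right end. The score of a threshold is then the number of intervals that contain it. Any approval pattern on a line can therefore be written as a data set.

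A decision boundary that crosses several such lines must win approval on all of them with one choice of parameters. We show that constantly many lines can impose arbitrary local constraints on the information stored in those parameters. Exhaustive search over the parameters then becomes essentially unavoidable.

We make the following contributions:

- An encoding of constraint satisfaction as linked consensus problems, with almost no loss in the exponent (Proposition 3.1).
- The exact exponent of proper agnostic learning for halfspaces, balls, ellipsoids and polynomial thresholds (Theorem 4.3 and Corollary 5.1). The lower bounds also apply to estimating the optimal error.
- A lower bound for convex $k$-gons, for every $k\ge3$ (Theorem 4.4).
- A version for halfspaces in growing dimension, at accuracy $1/\mathrm{poly}(d)$ (Corollary 5.2).

To our knowledge, no lower bound above $\epsilon^{-2}$ was known for any of these classes in the plane. For halfspaces, the exponent $\lceil(d+1)/2\rceil$ was known under the $k$-SUM conjecture, and $d$ only under a geometric conjecture discussed in Section 6.

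### 1.1 A Concrete Example

Suppose that the decision boundary is the graph of $f(s)=(1-s)b_1+sb_2$, with integers $b_1,b_2$. Let it store two variables, $u=b_1\bmod3$ and $v=b_2\bmod5$. Since $6\equiv0\pmod3$ and $6\equiv1\pmod5$,

$$f(6)\equiv u\pmod3,\qquad f(6)\equiv v\pmod5.$$

The height of the boundary at $s=6$ thus reveals both variables. To require $u=v$, we put short approval intervals on this vertical line around the integers congruent to $0$, $1$ or $2$ modulo $15$. If $b_1$ also stores a variable modulo $7$, the line $s=21$ can relate that variable to $v$.

When $b_1,b_2<A$, each line needs only slightly more than $A$ examples. The number of assignments to be searched is about $A^2$.

## 2 Problem Definition

We identify a classifier with the set $H\subseteq\mathbb R^d$ that it accepts. Its error is the probability that it mislabels an example drawn from an unknown distribution on $\mathbb R^d\times\{-1,+1\}$. We write OPT for the infimum of the errors in a class $\mathcal C$.

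**Definition 2.1 (Learners and Estimators).** A *proper learner* returns a member of $\mathcal C$ with error at most $\mathrm{OPT}+\epsilon$. An *estimator* returns a number within $\epsilon$ of OPT. Each must succeed with probability at least $2/3$ for every distribution.

We work on a randomized word RAM. An algorithm has *exponent* $c$ if, on rational coordinates of $B$ bits, it takes time $\epsilon^{-c}\,\mathrm{poly}(B,\log\frac1\epsilon)$ and its output has $\mathrm{poly}(B,\log\frac1\epsilon)$ bits. The notation $\tilde O$ hides factors of this kind.

**Definition 2.2 (Charted Class).** Let $\mathcal V$ be a $(D+1)$-dimensional space of real polynomials on $\mathbb R^d$ that contains the constants and has a basis with rational coefficients. Let $U\subseteq\mathcal V$ be an open semialgebraic cone defined over $\mathbb Q$. The class

$$\mathcal C=\big\{\{x:F(x)\ge0\}:F\in U\big\}$$

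is *charted*, with $D$ *degrees of freedom*, if there are $F_0\in U$ with rational coefficients and a map $\phi:\mathbb R^e\to\mathbb R^d$ such that:

1. The coordinates of $\phi$ are rational functions over $\mathbb Q$ whose denominators have no real zeros.
2. For $F\in\mathcal V$, we have $F\circ\phi\equiv0$ exactly when $F$ is a scalar multiple of $F_0$.
3. $\nabla F_0(\phi(s))\ne0$ for every $s$.

Thus one boundary in the class has a rational parametrization that determines it. Section 5 checks this for each curved or linear class named above.

**Definition 2.3 (Constraint Instance).** An *$(h,r)$-instance* has $r\ge h$ variables with values in $[M]=\{0,\dots,M-1\}$. For each set $\sigma$ of $h$ variables it has a table $R_\sigma\subseteq[M]^\sigma$. It is *satisfiable* if some assignment lies in every table.

We use three standard hypotheses, all for bounded-error algorithms.

- **SETH** [Impagliazzo and Paturi, 2001]. For every $\gamma>0$ there is $h$ such that $h$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\gamma)N})$.
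- **Hyperclique** [Lincoln et al., 2018]. For $r>3$ and $\gamma>0$, an $r$-clique in a 3-uniform hypergraph on $M$ vertices cannot be detected in time $O(M^{r-\gamma})$.
- **Clique** [Abboud et al., 2015]. For $t\ge1$ and $\gamma>0$, a $3t$-clique in a graph on $M$ vertices cannot be detected in time $O(M^{\omega t-\gamma})$. The version for combinatorial algorithms replaces $\omega$ by $3$.

### 2.1 Objective Function: The Net Score

**Definition 2.4 (Net Score).** For a multiset $S$ of labelled examples, $\Phi_S(H)$ is the sum of the labels of the examples in $H$.

**Lemma 2.5.** *Suppose that $\mathcal C$ has a proper learner or an estimator of exponent $c\ge1$. Given $n$ examples with $O(\log n)$-bit coordinates, we can compute $\max_{H\in\mathcal C}\Phi_S(H)$ with bounded error in time $\tilde O(n^c)$.*

*Proof.* Run the algorithm on the uniform distribution over $S$ with $\epsilon=1/(3n)$. If $S$ has $n^+$ positive examples, the error of $H$ is $(n^+-\Phi_S(H))/n$, a multiple of $1/n$. A successful learner therefore returns an exact maximizer, whose score we compute directly. A successful estimate can be rounded to the exact optimum. ∎

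Cancelling coincident examples with opposite labels changes no score. We may therefore assume that labels are a function of the point, and answer label queries from a table. So our lower bounds also hold for algorithms that make such queries.

## 3 Algorithm for Encoding Constraints as Consensus

Fix polynomials $\ell_1,\dots,\ell_D\in\mathbb Z[s_1,\dots,s_e]$ of degree at most $\kappa$, where $\kappa\ge1$. Suppose that there are points $\zeta_1,\dots,\zeta_D\in\mathbb Z^e$ and an integer $\Delta\ge1$ with

$$\ell_j(\zeta_i)=\Delta\cdot\mathbf 1\{i=j\}.\tag{1}$$

A *proposal* is a vector $a\in\mathbb R^D$, and we write $f_a=\sum_ja_j\ell_j$. A *topic* is a pair $(s,Y)$, where $s\in\mathbb Z^e$ and $Y$ is a finite set of approved integers. The position of the proposal on this topic is $f_a(s)$.

---

**Algorithm 1: From constraints to topics**

**Input:** An $(h,Dt)$-instance, where $M>\Delta$ and $[M,2M]$ contains at least $Dt$ primes.

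**Output:** A list of topics and a tolerance $\rho$.

1. Divide the variables into $D$ groups of size $t$. Let $j(v)$ be the group of variable $v$.
2. Give the variables distinct primes $p_v\in[M,2M]$. Set $A=(2M)^t$.
3. For each $h$-set $\sigma$, use the Chinese remainder theorem in each coordinate to find an integer vector $s_\sigma\in[0,(2M)^h)^e$ with $s_\sigma\equiv\zeta_{j(v)}\pmod{p_v}$ for all $v\in\sigma$.
4. Let $\Lambda$ be the maximum of $\sum_j|\ell_j(s)|$ over all the points $\zeta_i$ and $s_\sigma$. Set $\rho=1/(8\Lambda)$.
5. For each $j$, output the topic $(\zeta_j,\{0,\Delta,\dots,(A-1)\Delta\})$.
6. For each $\sigma$, output the topic $(s_\sigma,Y_\sigma)$, where
$$Y_\sigma=\{y\in\mathbb Z:\ |y|\le\Lambda A,\ (y\bmod p_v)_{v\in\sigma}\in R_\sigma\}.$$

---

**Proposition 3.1.**

*(a) If the instance is satisfiable, some $b\in\{0,\dots,A-1\}^D$ has $f_b(s)\in Y$ on every topic $(s,Y)$.*

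*(b) If some $a\in\mathbb R^D$ has $f_a(s)$ within $2\rho$ of $Y$ on every topic, the instance is satisfiable.*

*Proof.* For $b\in\mathbb Z^D$, the polynomial $f_b$ has integer coefficients. Step 3 and equation (1) therefore give

$$f_b(s_\sigma)\equiv f_b(\zeta_{j(v)})=\Delta b_{j(v)}\pmod{p_v}\qquad\text{for all }v\in\sigma.\tag{2}$$

(a) Let $(u_v)$ be a satisfying assignment. Each $p_v$ exceeds $\Delta$, so we can choose $0\le b_j<A$ with $\Delta b_j\equiv u_v\pmod{p_v}$ for all $v$ in group $j$. The topics of step 5 approve $b$. Since $|f_b(s_\sigma)|\le\Lambda A$, equation (2) shows that those of step 6 do too.

(b) The topics of step 5 give $b\in\mathbb Z^D$ with $\|a-b\|_\infty\le2\rho$. For each $\sigma$, some $y\in Y_\sigma$ then satisfies

$$|f_b(s_\sigma)-y|\le2\rho\Lambda+2\rho\le\tfrac12.$$

Both numbers are integers, so they are equal. By (2), the assignment $u_v=\Delta b_{j(v)}\bmod p_v$ lies in every table. Each variable occurs in a table, so its value is in $[M]$. ∎

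### 3.1 Size and Cost of the Encoding

Let $h$ and $t$ be constants. The input conditions hold for all large $M$, and the number of topics is the constant $T=D+\binom{Dt}{h}$. Since $\Lambda=O(M^{\kappa h})$, the approved sets have total size $O(M^{t+\kappa h})$. They can be listed in time $\tilde O(M^{t+\kappa h})$.

The overhead $\kappa h$ does not depend on $t$. For large $t$, the number $M^{Dt}$ of assignments is therefore almost the $D$-th power of the output size.

## 4 Theoretical Analysis

We first turn one topic into examples, using running sums similar to those of Blair et al. [2026]. For a finite $Y\subset\mathbb Z$ and $0<\rho\le1/8$, the *profile* of $Y$ has a positive example at height $y-\rho$ and a negative example at height $y+\rho$, for each $y\in Y$.

**Lemma 4.1.** *Suppose that a classifier accepts every example of the profile below height $\xi-\rho/2$ and rejects every one above $\xi+\rho/2$. Then its score on the profile is at most $1$. The score equals $1$ if $\xi\in Y$, and it equals $1$ only if $\xi$ is within $2\rho$ of $Y$.*

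*Proof.* The pair for $y$ contributes at most $1$. It contributes $1$ only if its lower example is accepted and its upper example is rejected. This requires $|\xi-y|\le3\rho/2$, which holds for at most one integer $y$. If $\xi\in Y$, the pair for $\xi$ contributes $1$ and every other pair contributes $0$. ∎

**Lemma 4.2.** *Let $\mathcal C$ be charted with $D$ degrees of freedom. There is a constant $\kappa\ge1$, depending only on $\mathcal C$, with the following property. For fixed $h\le t$ and large $M$, an $(h,Dt)$-instance can be converted in time $\tilde O(M^{t+\kappa h})$ into an integer $\theta$ and a multiset $S$ of $O(M^{t+\kappa h})$ examples with $O(\log M)$-bit coordinates, such that*

$$\text{the instance is satisfiable}\iff\max_{H\in\mathcal C}\Phi_S(H)\ge\theta.$$

*Proof.* (Sketch) We place the profile of each topic $(s,Y)$ on a very short segment normal to the boundary $F_0=0$ at $\phi(s)$. A few heavily repeated examples force every good classifier to be a small perturbation of $F_0$. After rescaling, such a perturbation crosses the segment at height close to $f_a(s)$. Lemma 4.1 and Proposition 3.1 then apply. Appendix A gives the full proof. ∎

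**Theorem 4.3 (Exact Exponent).** *Let $\mathcal C$ be charted with $D\ge2$ degrees of freedom.*

*(a) If $\mathcal C$ has a proper learner or an estimator of exponent $c<D$, then SETH and the Hyperclique hypothesis are both false. The same follows if the minimum training error on $n$ examples can be computed in time $\tilde O(n^c)$.*

*(b) $\mathcal C$ has a proper learner and an estimator that use $O(\epsilon^{-2})$ examples and time $\tilde O(\epsilon^{-D})$.*

*Proof.* (a) We may assume that $c\ge1$. Write $c=(1-2\gamma)D$ with $\gamma>0$. Given any $h$, choose $t\ge h$ so large that $c\kappa h<\gamma Dt$. Then

$$c(t+\kappa h)<(1-\gamma)Dt.$$

By Lemmas 2.5 and 4.2, every $(h,Dt)$-instance can be decided in time $O(M^{(1-\gamma)Dt})$.

Detecting a $Dt$-clique in a 3-uniform hypergraph is a $(3,Dt)$-instance in which every table lists the hyperedges. This refutes the Hyperclique hypothesis.

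Given an $h$-CNF formula on $N$ variables, divide its variables into $Dt$ blocks and put $M=2^{\lceil N/(Dt)\rceil}$. Each clause involves at most $h$ blocks. The formula is therefore an $(h,Dt)$-instance whose tables can be built in time $M^h\,\mathrm{poly}(N)$. We decide it in time $O(2^{(1-\gamma)N})$. Since $\gamma$ does not depend on $h$, this refutes SETH.

(b) This follows from the method of Matheny and Phillips [2021]. Appendix B gives the derivation. ∎

Polygons need a different construction, because a point on one side says nothing about the other sides.

**Theorem 4.4 (Polygons).** *Fix $k\ge3$. If convex $k$-gons have a proper learner or an estimator of exponent $c\ge1$, then for every fixed $t$ a $3t$-clique can be detected in time $\tilde O(M^{c(t+1)})$. Hence $c\ge\omega$ under the Clique hypothesis, and $c\ge3$ for combinatorial algorithms under its combinatorial version. The same holds for intersections of $k$ halfplanes.*

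*Proof.* (Sketch) Each corner stores $t$ vertices as the residues of one integer. Profiles across a side test relations between the vertices stored at its two ends. A two-dimensional profile at each corner forces the two incident sides to use the same integer. Appendix C gives the full proof. ∎

This gives an actual gap for unrestricted polygon learners only if $\omega>2$. Whatever the value of $\omega$, a triangle learner running in time $\tilde O(\epsilon^{-2})$ would detect $3t$-cliques in time $\tilde O(M^{2t+2})$.

## 5 Exponents of Specific Classes

### 5.1 Fixed Dimension

**Corollary 5.1.** *Assume SETH or the Hyperclique hypothesis. For fixed $d\ge2$ and $p\ge1$, the optimal exponents of proper learning and of estimation are as follows.*

| Class | In $\mathbb R^d$ | In the plane |
|---|---|---|
| Halfspaces | $d$ | $2$ |
| Balls | $d+1$ | $3$ |
| Ellipsoids | $d(d+3)/2$ | $5$ |
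| Polynomial thresholds of degree at most $p$ | $\binom{d+p}{p}-1$ | $p(p+3)/2$ |

*Proof.* In each row the exponent is $\dim\mathcal V-1$, so it suffices to check Definition 2.2.

For polynomial thresholds, including halfspaces, let $U=\mathcal V$ consist of all polynomials of degree at most $p$. Take $F_0=x_d-x_1^p$ and $\phi(s)=(s_1,\dots,s_{d-1},s_1^p)$. If $F\circ\phi\equiv0$, division by $F_0$ in the variable $x_d$ leaves no remainder. Since $F_0$ has degree $p$, the quotient is constant. Also $\partial F_0/\partial x_d=1$.

For ellipsoids, let $\mathcal V$ consist of all polynomials of degree at most two. For balls, let it be spanned by $1,x_1,\dots,x_d,\|x\|^2$. In both cases $U$ consists of the members with negative definite quadratic part and positive maximum. Take

$$F_0=1-\|x\|^2,\qquad\phi(s)=\frac{(2s,\ \|s\|^2-1)}{\|s\|^2+1}.$$

The image of $\phi$ is dense in the unit sphere, where $\nabla F_0\ne0$. Suppose that $x^\top Qx+w^\top x+c$ vanishes on the sphere, with $Q$ symmetric. Comparing $x$ with $-x$ gives $w=0$. Then $x^\top(Q+cI)x=0$ on the sphere, so $Q=-cI$ and the polynomial is $cF_0$. ∎

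Among these classes, halfplanes are thus the only one whose proper learning time matches its sample complexity up to logarithmic factors.

### 5.2 Growing Dimension

**Corollary 5.2.** *Assume SETH. For every $\gamma\in(0,1)$ and all sufficiently large constants $C$, no proper learner for halfspaces in $\mathbb R^d$ achieves accuracy $\epsilon=d^{-C}$ in time $\epsilon^{-(1-\gamma)d}\,\mathrm{poly}(d,B)$.*

*Proof.* Choose $h$ such that $h$-SAT has no $O(2^{(1-\gamma/2)N})$ algorithm, and put $t=\lfloor(C-3h-3)/2\rfloor$. Let $M=M(d)$ be the power of two in $[d^2,2d^2)$. Given a formula on $N$ variables, take the least $d$ with $dt\log_2M\ge N$. Then $M^{dt}=2^{(1+o(1))N}$, and $[M,2M]$ contains $dt$ primes for large $N$. As before, the formula gives an $(h,dt)$-instance.

Run Algorithm 1 with $\ell_j=s_j$ for $j<d$ and $\ell_d=1-\sum_{j<d}s_j$. The points $\zeta_j$ are the unit vectors and the origin of $\mathbb R^{d-1}$, and $\Delta=1$. Apply the construction of Appendix A with $F_0=-x_d$, $\tau=1$ and $x(s,z)=(s,z)$. The error term in its equation (3) is then zero, so its correctness does not require $d$ to be fixed.

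There are $O(d^h)$ topics, and $\Lambda\le2d(2M)^h$. The repeated examples increase the size by a factor $O(d)$. Hence $n=O(d^{2t+3h+2})$, and $d^{-C}<1/(3n)$ for large $d$. As in Lemma 2.5, the learner decides the formula. Up to polynomial factors, it takes time

$$d^{(1-\gamma)Cd}\le M^{(1-\gamma)Cd/2}\le M^{(1-2\gamma/3)dt},$$

where the last inequality holds for large $C$. This contradicts the choice of $h$. ∎

## 6 Related Work

Blair et al. [2026] study a single consensus problem on a line and solve it in near-linear time. Our construction resembles their passage from approval intervals to signed running sums. They do not consider computational lower bounds.

Eden et al. [2025] give proper learners for $k$-gons with running time $\tilde O(\epsilon^{-2k})$ and raise the question studied here. Corollary 5.1 establishes a gap, with its exact exponent, for disks and other planar classes. Theorem 4.4 supplies a lower bound for their polygons.

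Matheny and Phillips [2021] give the $\tilde O(\epsilon^{-d})$ algorithm for halfspaces, and our upper bounds are theirs in substance. Their lower bounds concern the plane and are at most quadratic. Their double-line gadget is an earlier use of close pairs of oppositely weighted objects.

Ferreira Pinto Jr. et al. [2026] prove that estimating the distance to halfspaces has exponent at least $\lceil(d+1)/2\rceil$ under the $k$-SUM conjecture. This gives a gap for $d\ge4$. Our exponent is about twice as large and matches the upper bound.

Munteanu et al. [2026] obtain the exponent $d$ for halfspaces in a model restricted to sidedness queries, and under the conjecture that detecting $d+1$ points on a hyperplane requires time $n^{d-o(1)}$. (We quote this result from memory and do not rely on it.) That conjecture already assumes the exponent $d$ for a closely related geometric problem, and we know of no derivation of it from SETH. We derive the exponent from Boolean satisfiability and extend it to curved boundaries, where it exceeds the ambient dimension.

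Giannopoulos et al. [2009] rule out time $n^{o(d)}$ for maximum feasible subsystem under the Exponential Time Hypothesis, without determining the constant in the exponent. Backurs et al. [2016] use weighted cliques to prove tight bounds for maximum-weight axis-parallel boxes. Our examples have unit weights, which lets the bounds transfer to additive accuracy without loss.

Storing an assignment as the residues of an integer goes back at least to Stockmeyer and Meyer [1973], and Chen [2018] uses Chinese remaindering in fine-grained geometric reductions. The step specific to our encoding is to choose the *evaluation point* by Chinese remaindering. One short range of heights then reads variables from all $D$ parameters.

## 7 Conclusion and Future Work

For halfspaces, balls, ellipsoids and polynomial thresholds, each degree of freedom costs a factor $1/\epsilon$ in running time, assuming SETH. This already happens when the data lie on a constant number of line segments. Our results leave three questions unanswered.

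**Polygons:** Theorem 4.4 does not determine the exact exponent, and it gives no gap for unrestricted algorithms if $\omega=2$.

**Improper Learners:** An unrestricted hypothesis can memorize our instances. Lower bounds for such learners in higher dimensions would need a different argument.

**Uniform Marginals:** Our distributions are highly concentrated. The reductions say nothing about learning under the uniform distribution, including the convex sets considered by Eden et al.

## A Proof of Lemma 4.2

**Part 1: Coordinates.** Choose an integer polynomial $q>0$ on $\mathbb R^e$ such that $q\cdot(F\circ\phi)$ is a polynomial for every $F\in\mathcal V$. A large even power of a common denominator of $\phi$ will do. By condition 2 of Definition 2.2, these polynomials form a space $W$ of dimension $D$, and it has a rational basis.

No nonzero polynomial vanishes on all of $\mathbb Z^e$. Hence evaluation at some $\zeta_1,\dots,\zeta_D\in\mathbb Z^e$ is an isomorphism from $W$ to $\mathbb R^D$. Take the dual basis and clear denominators. This gives $F_1,\dots,F_D\in\mathcal V$ with rational coefficients such that the polynomials $\ell_j=q\cdot(F_j\circ\phi)$ have integer coefficients and satisfy (1). Together with $F_0$, they form a basis of $\mathcal V$. Let $\kappa\ge1$ bound the degrees of the $\ell_j$.

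Run Algorithm 1 and put $Z=\Lambda A+1$. For $\tau\in(0,1]$ define

$$\nu(s)=-\frac{\nabla F_0(\phi(s))}{q(s)\,\|\nabla F_0(\phi(s))\|^2},\qquad x(s,z)=\phi(s)+\tau z\,\nu(s).$$

The coordinates of $\phi$ and $\nu$ are fixed ratios of integer polynomials with nonvanishing denominators. At the integer point $s$ of any topic, they therefore have magnitude $M^{O(1)}$ and $O(\log M)$ bits. For $|z|\le Z$, Taylor expansion gives

$$\begin{aligned}q(s)F_0(x(s,z))&=-\tau z+O(\tau^2M^{O(1)}),\\ q(s)F_j(x(s,z))&=\ell_j(s)+O(\tau M^{O(1)})\qquad(j\ge1).\end{aligned}$$

Write an arbitrary $F\in\mathcal V$ as $a_0F_0+\tau\sum_{j\ge1}a_jF_j$, and let $\mu=\max(|a_0|,\|a\|_\infty)$. Choose $\tau=M^{-K}$ for a sufficiently large integer constant $K>t$. Then

$$\frac{q(s)}{\tau}F(x(s,z))=f_a(s)-a_0z+E,\qquad|E|\le\eta\mu,\quad\text{where }\eta=\frac{\rho}{4Z}.\tag{3}$$

**Part 2: The examples.** For each topic $(s,Y)$, include the profile of $Y$, placing height $z$ at the point $x(s,z)$. Since $\Lambda\ge\Delta$, all heights lie in $[-Z,Z]$. Let $n_0$ be the number of these examples.

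For each $j$, add $n_0+1$ positive copies of $x(\zeta_j,-Z)$ and $n_0+1$ negative copies of $x(\zeta_j,Z)$. Call these points *anchors*. Set

$$\theta=D(n_0+1)+T.$$

The size and time bounds follow from Section 3.1.

**Part 3: A satisfying assignment gives score $\theta$.** Take $b$ from Proposition 3.1(a), and let $F=F_0+\tau\sum_jb_jF_j$. Since $\tau A\to0$ and $U$ is open, $F\in U$ for large $M$. Here $\mu\le Z$, so $|E|\le\rho/2$ in (3).

We have $|f_b(\zeta_j)|\le Z-1$, so all anchors are classified correctly. By Lemma 4.1 with $\xi=f_b(s)$, each of the $T$ profiles scores $1$. The total is $\theta$.

**Part 4: Score $\theta$ gives a satisfying assignment.** Let $F\in\mathcal V$ have score at least $\theta$. If it misclassified an anchor, its score would be at most $(D-1)(n_0+1)+n_0<\theta$. So all anchors are correct. In particular $F\ne0$ and $\mu>0$.

Applying (3) to the two anchors for $j$ gives

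$$|a_j|\le\Delta|a_j|\le a_0Z+\eta\mu.$$

If $a_0\le0$, this implies both $\|a\|_\infty\le\eta\mu$ and $|a_0|\le\eta\mu$, which is impossible because $\eta<1$. So $a_0>0$, and we scale $F$ to make $a_0=1$. Then $\mu\le Z+\eta\mu$, so $\mu\le2Z$ and $|E|\le\rho/2$.

Lemma 4.1 now applies to every profile with $\xi=f_a(s)$. Each scores at most $1$ and together they score at least $T$, so each scores exactly $1$. Thus $f_a(s)$ is within $2\rho$ of $Y$ on every topic. By Proposition 3.1(b), the instance is satisfiable. ∎

## B Proof of Theorem 4.3(b)

We use Theorem 7 of Matheny and Phillips [2021]. For fixed $D\ge2$, fixed failure probability and a finite $X\subset\mathbb R^D$, it builds a data structure in expected time $\tilde O(|X|+\epsilon^{-D})$. The structure answers every halfspace counting query to within $\epsilon|X|$ in time $O(\log\frac1\epsilon)$.

Draw a sample $S$ of size $O(\epsilon^{-2})$. By the standard VC bound, all empirical errors are within $\epsilon$ of the true errors with probability at least $0.99$. Choose a rational basis $1,G_1,\dots,G_D$ of $\mathcal V$. The map $x\mapsto(G_1(x),\dots,G_D(x))$ turns our classifiers into halfspaces. One structure for the positive examples and one for the negative examples then estimate any score to within $\epsilon|S|$.

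Draw $R$ from $S$ with $|R|=O(\epsilon^{-1}\log\frac1\epsilon)$. With probability at least $0.99$, any two classifiers that agree on $R$ disagree on at most $\epsilon|S|$ examples [Haussler and Welzl, 1987].

Each $x\in R$ defines a hyperplane $\{F:F(x)=0\}$ in $\mathcal V$. On each facet of the cube $[-1,1]^{D+1}$, construct and triangulate their arrangement. This takes $O(|R|^D)$ operations and gives $O(|R|^D)$ simplices [Edelsbrunner et al., 1986]. From each relatively open $D$-simplex that meets $U$, choose a rational point of the intersection. Each choice is a semialgebraic problem of fixed dimension and degree, solvable in time polynomial in the bit length [Basu et al., 2006].

Let $F^*\in U$ be optimal on $S$. Adding a small positive constant and then perturbing keeps it in $U$ and preserves its labels on $S$. We may therefore assume that its ray passes through one of the open simplices. The candidate from that simplex agrees with $F^*$ on $R$.

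The candidate with the best estimated score thus has error $\mathrm{OPT}+O(\epsilon)$, and its estimated error is within $O(\epsilon)$ of OPT. Rescale $\epsilon$, and stop the algorithm if it exceeds a large constant multiple of its expected time. ∎

## C Proof of Theorem 4.4

**Part 1: The encoding.** Let $G$ be a graph on $[M]$, with $M$ large. Create $k$ groups of $t$ variables, with group indices taken modulo $k$. Impose these constraints:

- Each group lists a $t$-clique.
- For $i\in\{1,2,k\}$, every vertex in group $i$ is adjacent to every vertex in group $i+1$.
- For $3\le i<k$, corresponding variables in groups $i$ and $i+1$ are equal.

They are satisfiable exactly when $G$ has a $3t$-clique. Give the variables distinct primes in $[M,2M]$, and set $A=(2M)^t$ and $\rho=1/(32M)$. Let $Y_i$ contain the integers in $[0,A)$ whose residues modulo the primes of group $i$ list a $t$-clique.

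Consider a constraint between a variable of group $i$ with prime $p$ and a variable of group $i+1$ with prime $p'$. For integers $b,b'$, the number $y=p'b+pb'$ determines

$$b\equiv(p')^{-1}y\pmod p,\qquad b'\equiv p^{-1}y\pmod{p'}.$$

Let $Y_{p,p'}$ contain the integers $y\in[0,(p+p')A]$ for which these two residues satisfy the constraint.

**Part 2: The examples.** Fix a strictly convex polygon with rational corners $v_1,\dots,v_k$. Let $g_i$ be a rational affine function that vanishes at $v_i$ and $v_{i+1}$ and is positive at the other corners. Let $\beta_i$ be a rational affine function with $\beta_i(v_i)=0$ and $\beta_i(v_{i+1})=1$. Both $(\beta_i,g_i)$ and $(g_{i-1},g_i)$ are affine coordinate systems. Put $\tau=\rho/(KA^2)$ for a large constant $K$, and define

$$H_i(a,a')=\big\{g_i+\tau\big(a(1-\beta_i)+a'\beta_i\big)\ge0\big\}.$$

There are three kinds of examples.

*Side tests.* For each constraint between groups $i$ and $i+1$, include the profile of $Y_{p,p'}$. Place height $z$ at

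$$\beta_i=\frac{p}{p+p'},\qquad g_i=-\frac{\tau z}{p+p'}.$$

This point lies in $H_i(a,a')$ exactly when $z\le p'a+pa'$.

*Corner tests.* Write $\langle z,z'\rangle_i$ for the point with $(g_{i-1},g_i)=(-\tau z,-\tau z')$. The test at corner $i$ has four examples for each $y\in Y_i$:

$$\begin{aligned}\text{positive:}&\quad\langle y-\rho,\,y-\rho\rangle_i,\quad\langle y+2\rho,\,y+2\rho\rangle_i;\\ \text{negative:}&\quad\langle y+\rho,\,y-2\rho\rangle_i,\quad\langle y-2\rho,\,y+\rho\rangle_i.\end{aligned}$$

*Anchors.* Let $n_0$ count the examples so far. Add $n_0+1$ positive copies of each $v_i$. Add $n_0+1$ negative copies of each point $w_i$ given by $\beta_i=1/2$ and $g_i=-\tau A$.

There are $O(M^{t+1})$ examples with $O(\log M)$-bit coordinates, and they can be listed in time $\tilde O(M^{t+1})$. Set $\theta=k(n_0+1)+T'$, where $T'$ is the number of tests.

Two facts hold whenever all parameters $a,a'$ lie in $[0,2A]$ and $K$ is large.

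**(I)** The point $w_i$ and the examples on side $i$ lie in $H_j(a,a')$ for every $j\ne i$. The point $v_i$ and the examples at corner $i$ lie in $H_j(a,a')$ for every $j\notin\{i-1,i\}$. Indeed, these points are within $O(\tau A)$ of the middle third of side $i$, or of $v_i$. There the relevant $g_j$ is at least a positive constant, while its perturbation is $O(\tau A)$.

**(II)** A corner example $\langle z,z'\rangle_i$ lies in $H_{i-1}(a,\xi)\cap H_i(\xi',a')$ exactly when $z\le\xi+E$ and $z'\le\xi'+E'$, for errors satisfying $|E|,|E'|<\rho/2$. Indeed, at this point $\beta_{i-1}=1+O(\tau A)$ and $\beta_i=O(\tau A)$, so the errors are $O(\tau A^2)$.

**Part 3: A clique gives score $\theta$.** Encode group $i$ of a satisfying assignment by $b_i\in Y_i$. Let $H=\bigcap_iH_i(b_i,b_{i+1})$. This is a convex $k$-gon, because it is a small perturbation of the fixed one. It contains every $v_i$. It excludes every $w_i$, because $(b_i+b_{i+1})/2<A$.

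By (I) and Lemma 4.1, every side test scores $1$. At corner $i$, facts (I) and (II) show that $H$ contains all four examples for $y<b_i$ and none for $y>b_i$. For $y=b_i$ it contains only the first positive example. So every corner test also scores $1$, and the total is $\theta$.

**Part 4: Score $\theta$ gives a clique.** Let $H$ be an intersection of at most $k$ closed halfplanes with score at least $\theta$. As in Appendix A, it classifies all anchors correctly.

For each $i$, one of its halfplanes excludes $w_i$. Write that halfplane as

$$\lambda g_i+\tau\big(a_i(1-\beta_i)+a_i'\beta_i\big)\ge0.$$

Containing $v_i$ and $v_{i+1}$ gives $a_i,a_i'\ge0$. Excluding $w_i$ gives $(a_i+a_i')/2<\lambda A$. Thus $\lambda>0$, and after scaling the halfplane is $H_i(a_i,a_i')$ with $a_i,a_i'\in[0,2A]$. By (I) it contains every other $w_j$. These $k$ halfplanes are therefore distinct, and $H$ is their intersection.

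Consider the four examples for $y$ at corner $i$. Put $\xi=a_{i-1}'$ and $\xi'=a_i$, and apply (I) and (II).

- If the second positive example is in $H$, then $\xi,\xi'>y+3\rho/2$. All four examples are then in $H$, and they contribute $0$.
- Otherwise they contribute at most $1$. Equality requires the first positive example to be inside and both negative examples to be outside. The former gives $\xi,\xi'>y-3\rho/2$, so the coordinate $y-2\rho$ cannot be what excludes a negative example. The latter then gives $\xi,\xi'<y+3\rho/2$.

Hence the corner test scores at most $1$. If it scores $1$, some $b_i\in Y_i$ is within $2\rho$ of both $a_{i-1}'$ and $a_i$. Every side test also scores at most $1$, by (I) and Lemma 4.1. Since the total is at least $\theta$, all tests score exactly $1$.

For each constraint on side $i$, some $y\in Y_{p,p'}$ is therefore within $2\rho$ of $p'a_i+pa_i'$. It follows that

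$$|p'b_i+pb_{i+1}-y|\le2\rho+2\rho(p+p')\le10M\rho<1.$$

So $p'b_i+pb_{i+1}=y$. The residues of $b_1,\dots,b_k$ satisfy every constraint, and $G$ has a $3t$-clique.

**Conclusion.** By Lemma 2.5, an algorithm of exponent $c$ detects $3t$-cliques in time $\tilde O(M^{c(t+1)})$. If $c<\omega$, then $c(t+1)<\omega t-1$ for large $t$, contradicting the Clique hypothesis. The reduction uses no fast matrix multiplication, so the same argument gives $c\ge3$ for combinatorial algorithms. ∎
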